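# A Short Proof of the Fairness Guarantees of Energy Shields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy shield steers the running average of a sequence of binary decisions by overturning some of them at random. Cano, Henzinger, and Kueffner determined the limit of this average and the long-run rate of interventions using stochastic approximation. We give a short, self-contained proof of their theorem. The surplus of positive decisions over the limiting rate is never positively correlated with its next increment, so its mean square is at most $t$ after $t$ steps. This estimate gives the limit, and a second application gives the cost. A separate induction proves their short-term tail bound and raises the constant in its exponent from $1/32$ to $9/8$. Neither proof uses a martingale theorem, a random time, or a derivative of the energy function.

## 1 Introduction

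A system that allocates ads or approves loans is judged by the record of decisions it accumulates. A fairness shield watches this record and overturns individual decisions to keep it balanced [3]. The *energy shields* of Cano, Henzinger, and Kueffner [4] do so at random, with a probability that depends on the running average. We show that their guarantees follow quickly once one tracks a count instead of an average.

**Example 1.1.** Two advertisers are each owed half of the impressions on a website, but the recommender picks advertiser $A$ with probability $0.45$. A shield is tuned to bring the share of $A$ to $0.5$. After $t$ rounds, call the number of impressions given to $A$, minus $t/2$, the *surplus*. When the surplus is positive, the shielded system picks $A$ with probability at most $0.5$. When it is negative, the system picks $A$ with probability at least $0.5$. The mean square of the surplus therefore grows no faster than it would under a fair coin.

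*Safety and liveness.* Two theorems are designated as main results in [4]. The long-term one, [4, Thm. 6.1], characterizes the almost sure limit of the average and the cost of reaching it. The short-term one, [4, Thm. 5.2], bounds the probability that the average lies outside an interval at a given time.

*Contributions.* Our main contribution is an elementary proof of the **long-term theorem** (Theorem 6.1). Our statement includes a condition on the pivot that the proof in [4] imposes but the printed statement omits. Example 6.2 shows that this condition cannot be dropped. We also prove the **short-term theorem** with an exponent 36 times larger (Theorem 5.1), and deduce the **convergence rate** of [4, Lemma 6.3] (Corollary 5.3). The two proofs are independent of each other, and both are given in full in Appendix A.

## 2 Related Work

Fairness shields were introduced in [3] and made probabilistic in [4]. The convergence proof in [4] treats the average as a Robbins–Monro iteration and invokes the almost-supermartingale theorem of Robbins and Siegmund [12], in the form given by Karandikar and Vidyasagar [9]. The tail bound there comes from unrolling the iteration and appealing to the Azuma–Hoeffding inequality.

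The shielded process also has an older history. It is an urn of the type studied by Hill, Lane, and Sudderth [7], and a biased coin design in the tradition of Efron, Wei, and Smith [6, 14, 15], where the imbalance and its moments are standard objects of study. The shortest earlier argument we know for its convergence is that of Baldi Antognini and Zagoraiou [1, Thm. 3.1]. They combine the martingale strong law with a decomposition at the last crossing of the limit. Shi, Yu, and Miao [13] give exponential bounds for related processes, valid for sufficiently large times.

Our tools are classical, and we claim only their application to this problem. The sign condition and the resulting mean-square estimate are the one-dimensional case of Blackwell's approachability argument [2]; see Lehrer [11] for its connection with strong laws. Passing to almost sure convergence along the perfect squares is Rajchman's device [5, §5.1]. Bounding a tail by induction over all thresholds at once follows Kingman's treatment of queues [10], and we combine this with Hoeffding's lemma [8]. We prove each of these steps where it is used.

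## 3 Setting

We use the model of [4].

*Decision process.* At each time $t\ge1$ a decision maker proposes $X_t\in\{0,1\}$. Independently of the past, $X_t=1$ with probability $p\in[0,1]$.

*Shielding.* The shield sees $X_t$ and chooses an intervention $Y_t\in\{0,1\}$. The released decision is $Z_t=X_t$ if $Y_t=0$, and $Z_t=1-X_t$ if $Y_t=1$. We write $\mathcal F_t=\sigma(X_1,Y_1,\dots,X_t,Y_t)$ for the history.

*Fairness and cost.* The fairness value and the average interference cost are
$$
M_t=\frac1t\sum_{i=1}^t Z_i,\qquad \nu_t=\frac1t\sum_{i=1}^tY_i .
$$

## 4 Energy-based Shields

*Energy function.* Only continuity and the bowl shape matter for our proofs.

**Definition 4.1.** An *energy function* with *pivot* $\kappa\in[0,1]$ is a continuous map $\zeta\colon[0,1]\to[0,1]$ that is non-increasing on $[0,\kappa]$, non-decreasing on $[\kappa,1]$, and zero at $\kappa$.

This covers every energy function of [4], where $\zeta$ must also be continuously differentiable and positive at $0$ and $1$.

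*Energy shield.* If $M_t\le\kappa$, the shield keeps a proposal $X_{t+1}=1$ and overturns a proposal $X_{t+1}=0$ with probability $\zeta(M_t)$. If $M_t>\kappa$, the roles of $0$ and $1$ are exchanged. We allow any starting value $M_0\in[0,1]$. In particular, $M_0=\kappa$ leaves the first decision unshielded. Define
$$
f(x)=\begin{cases}p+(1-p)\,\zeta(x)&\text{if }x\le\kappa,\\ p-p\,\zeta(x)&\text{if }x\ge\kappa.\end{cases}\tag{1}
$$
Both branches give $f(\kappa)=p$.

**Claim 1 (One step of the shield).** *For every $t\ge0$,*
$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]=f(M_t),\qquad \mathbb E[Y_{t+1}\mid\mathcal F_t]=|f(M_t)-p|.\tag{2}
$$

**Lemma 4.2.** *The map $f$ is continuous and has exactly one fixpoint $\mu^*\in[0,1]$. This point lies between $p$ and $\kappa$, and*
$$
(x-\mu^*)\,(f(x)-\mu^*)\le0\qquad\text{for all }x\in[0,1].\tag{3}
$$

Here and below, "between" includes the endpoints.

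*Surplus.* We measure the released decisions against the fixpoint:
$$
D_t=\sum_{i=1}^t(Z_i-\mu^*)=t\,(M_t-\mu^*),\qquad D_0=0.
$$
By Eqs. 2 and 3, the expected step of $D$ never has the same strict sign as $D$ itself.

**Example 4.3 (Ex. 1.1 cont.).** For $p=0.45$, take $\kappa=3/4$ and $\zeta(x)=\frac{16}{11}(x-\frac34)^2$. Then $\zeta(1/2)=1/11$ and $f(1/2)=1/2$, so $\mu^*=1/2$.

## 5 Short-term: Safety Guarantees

For a running target $\mathcal S=[L,U]$, the burn-in time of [4] is $\tau_{\mathcal S}=4/\min(|L-\mu^*|,|U-\mu^*|)$.

**Theorem 5.1.** *Let $L<\mu^*<U$ and $K=9/8$. For every $t\ge\tau_{\mathcal S}$,*
$$
\mathbb P[M_t\notin\mathcal S]\le \exp\!\big(-Kt\,|L-\mu^*|^2\big)+\exp\!\big(-Kt\,|U-\mu^*|^2\big).
$$

This implies [4, Thm. 5.2], which has $K=1/32$ and assumes $p,\kappa\in\mathcal S$. That assumption gives $\mu^*\in\mathcal S$ by Lemma 4.2. If $\mu^*$ is an endpoint of $\mathcal S$, the burn-in is infinite and there is nothing to prove.

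*Proof intuition.* The surplus can exceed $1$ only if it was positive one step earlier. In that state, replacing the next decision by a coin of bias $\mu^*$ can only increase the upper tail. So the Chernoff bound for that coin, shifted by one unit, passes from each time to the next.

**Lemma 5.2.** *For $t\ge1$ and $a\ge1$, each of $\mathbb P[D_t>a]$ and $\mathbb P[D_t<-a]$ is at most $\exp(-2(a-1)^2/t)$.*

**Corollary 5.3.** *Almost surely, $|M_t-\mu^*|\le\sqrt{(\log t)/t}+1/t$ for all large $t$. In particular, $(M_t-\mu^*)^2=o(t^{-\lambda})$ almost surely for every $\lambda\in(0,1)$.*

## 6 Long-term: Liveness Guarantees

*Main result.* We write $m$ for a desired limit, to distinguish it from the fixpoint $\mu^*$.

**Theorem 6.1.** *Let $m\in[0,1]$. Then $M_t\to m$ almost surely if and only if $m$ lies between $p$ and $\kappa$ and*
$$
\zeta(m)=\begin{cases}(m-p)/(1-p)&\text{if }p<m,\\ (p-m)/p&\text{otherwise,}\end{cases}\tag{4}
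$$
*where $0/0$ is read as $0$. In that case $\nu_t\to|m-p|$ almost surely, and $\mathbb E[\nu_t]\to|m-p|$.*

The statement printed in [4] mentions only Eq. 4, and the condition on $\kappa$ enters during its proof. Eq. 4 alone is necessary but not sufficient.

**Example 6.2.** Let $p=\kappa=1/2$ and $\zeta(x)=4(x-1/2)^2$, which is an energy function in the sense of [4]. Eq. 4 holds for each of $m=0$, $m=1/2$ and $m=1$, but the process can have only one limit.

*Proof intuition.* The second-moment proof of the strong law for bounded uncorrelated variables needs the cross term only to be non-positive.

**Lemma 6.3.** *Let $\xi_1,\xi_2,\dots$ be random variables with values in $[-1,1]$, and let $S_t=\xi_1+\dots+\xi_t$. If $\mathbb E[S_t\,\xi_{t+1}]\le0$ for all $t$, then $S_t/t\to0$ almost surely.*

The surplus meets this hypothesis by Eq. 3, so $M_t\to\mu^*$. The centered interventions meet it with equality, so $\nu_t\to|f(\mu^*)-p|=|\mu^*-p|$. Eq. 4 is the equation $f(m)=m$ solved for $\zeta(m)$.

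## 7 Discussion

*Comparison with stochastic approximation.* The proof in [4] also expands a square, namely $(M_t-\mu^*)^2$. This produces a recursion with step sizes and a random contraction factor. The factor is controlled through derivatives of $f$, and an external convergence theorem finishes the argument. For $D_t^2$ the recursion is $\mathbb E[D_{t+1}^2]\le\mathbb E[D_t^2]+1$, which can be summed directly. Our proof of Theorem 6.1 takes for granted only the intermediate value theorem, monotone and bounded convergence, and the convergence of Cesàro means.

*Comparison with the last-crossing argument.* The proof in [1] splits the count into a martingale and a drift, cites the strong law for the martingale, and controls the drift from the last crossing onward, once on each side. The strong law it needs is a special case of Lemma 6.3, with equality in the hypothesis. Allowing an inequality adds nothing to the proof of the lemma, and it makes the other steps unnecessary.

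*Tail bound.* The induction behind Lemma 5.2 replaces the unrolled recursion of [4], the estimates on its weights, and the Azuma–Hoeffding inequality. It is also sharper. In Example 4.3, with $\mathcal S=[0.4,0.8]$ and $t=1000$, the bound falls from about $0.79$ to about $1.3\cdot10^{-5}$.

## 8 Conclusion

The limit, the cost, and the tail bound of an energy shield all follow from the sign condition in Eq. 3, applied to the surplus. We have not revisited the results of [4] on monotonicity, two groups, synthesis, or unknown decision probabilities.

## References

[1] A. Baldi Antognini and M. Zagoraiou. 2015. On the almost sure convergence of adaptive allocation procedures. *Bernoulli* 21(2), 881–908. arXiv:1212.0637.

[2] D. Blackwell. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6(1), 1–8.

[3] F. Cano, T. A. Henzinger, B. Könighofer, K. Kueffner, and K. Mallik. 2025. Fairness shields: Safeguarding against biased decision makers. *Proc. AAAI* 39(15), 15659–15668.

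[4] F. Cano, T. A. Henzinger, and K. Kueffner. 2026. Energy shields for fairness. *Proc. FAccT '26*. arXiv:2605.24926.

[5] K. L. Chung. 2001. *A Course in Probability Theory* (3rd ed.). Academic Press.

[6] B. Efron. 1971. Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

[7] B. M. Hill, D. Lane, and W. Sudderth. 1980. A strong law for some generalized urn processes. *Ann. Probab.* 8(2), 214–226.

[8] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[9] R. L. Karandikar and M. Vidyasagar. 2024. Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications. *J. Optim. Theory Appl.* 203(3), 2412–2450.

[10] J. F. C. Kingman. 1970. Inequalities in the theory of queues. *J. Roy. Statist. Soc. Ser. B* 32, 102–110.

[11] E. Lehrer. 2002. Approachability in infinite dimensional spaces. *Internat. J. Game Theory* 31, 253–268.

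[12] H. Robbins and D. Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257.

[13] J. Shi, Z. Yu, and Y. Miao. 2024. Large deviation inequalities for the nonlinear unbalanced urn model. arXiv:2409.07800.

[14] R. L. Smith. 1984. Properties of biased coin designs in sequential clinical trials. *Ann. Statist.* 12(3), 1018–1034.

[15] L. J. Wei. 1978. The adaptive biased coin design for sequential experiments. *Ann. Statist.* 6(1), 92–100.

## A Detailed Proofs

**Proof of Claim 1.** Condition on $\mathcal F_t$. If $M_t\le\kappa$, then $Z_{t+1}=X_{t+1}+Y_{t+1}$ and $Y_{t+1}$ has mean $(1-p)\zeta(M_t)$. Otherwise $Z_{t+1}=X_{t+1}-Y_{t+1}$ and $Y_{t+1}$ has mean $p\,\zeta(M_t)$. In both cases $X_{t+1}$ has mean $p$, which gives Eq. 2. ∎

**Proof of Lemma 4.2.** The two branches of Eq. 1 are continuous and non-increasing, take values in $[0,1]$, and agree at $\kappa$. Hence $f(x)-x$ is continuous, strictly decreasing, non-negative at $0$ and non-positive at $1$. It therefore has exactly one zero $\mu^*$. Eq. 3 holds because $f$ is non-increasing and $f(\mu^*)=\mu^*$. At $x=\kappa$ it reads $(\kappa-\mu^*)(p-\mu^*)\le0$, so $\mu^*$ lies between $p$ and $\kappa$. ∎

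### A.1 Long-term guarantees

**Proof of Lemma 6.3.** We have
$$
\mathbb E[S_{t+1}^2]=\mathbb E[S_t^2]+2\,\mathbb E[S_t\xi_{t+1}]+\mathbb E[\xi_{t+1}^2]\le\mathbb E[S_t^2]+1,
$$
so $\mathbb E[S_t^2]\le t$. The series $\sum_n (S_{n^2}/n^2)^2$ thus has expectation at most $\sum_n n^{-2}<\infty$. It is almost surely finite, so $S_{n^2}/n^2\to0$ almost surely. For $n^2\le t<(n+1)^2$ we have $|S_t-S_{n^2}|\le 2n$, and therefore $|S_t|/t\le |S_{n^2}|/n^2+2/n\to0$. ∎

**Proof of Theorem 6.1.**

*Limit.* Take $\xi_t=Z_t-\mu^*$, so that $S_t=D_t$. By Eqs. 2 and 3,
$$
\mathbb E[S_t\,\xi_{t+1}]=t\,\mathbb E\big[(M_t-\mu^*)(f(M_t)-\mu^*)\big]\le0 .
$$
Lemma 6.3 gives $M_t\to\mu^*$ almost surely.

*Cost.* Take $\xi_t=Y_t-|f(M_{t-1})-p|$. By Eq. 2, $\mathbb E[S_t\,\xi_{t+1}]=0$, so Lemma 6.3 gives
$$
\nu_t-\frac1t\sum_{i=0}^{t-1}|f(M_i)-p|\longrightarrow0\qquad\text{almost surely.}
$$
By continuity of $f$, the summands tend almost surely to $|\mu^*-p|$. So do their averages, and hence so does $\nu_t$. Since $0\le\nu_t\le1$, also $\mathbb E[\nu_t]\to|\mu^*-p|$.

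*Characterization.* By the first step, $M_t\to m$ almost surely exactly when $m=\mu^*$. By Lemma 4.2, this holds exactly when $m$ lies between $p$ and $\kappa$ and $f(m)=m$. For $m$ between $p$ and $\kappa$, the equation $f(m)=m$ is equivalent to Eq. 4:

- If $p<m$, then $m\le\kappa$, and the equation reads $(1-p)\zeta(m)=m-p$.
- If $m<p$, then $m\ge\kappa$, and it reads $p\,\zeta(m)=p-m$.
- If $m=p\ne\kappa$, the coefficient of $\zeta(m)$ in Eq. 1 is non-zero, so it reads $\zeta(m)=0$. If $m=p=\kappa$, both equations hold. ∎

### A.2 Short-term guarantees

**Proof of Lemma 5.2.** Write $\mu=\mu^*$. We use Hoeffding's lemma for a coin:
$$
\mu e^{s(1-\mu)}+(1-\mu)e^{-s\mu}\le e^{s^2/8}\qquad(s\ge0).\tag{5}
$$
To verify it, note that the logarithm of the left side vanishes at $s=0$, as does its first derivative. Its second derivative is $q(1-q)\le1/4$, where $q=\mu e^s/(1-\mu+\mu e^s)$.

Fix $s\ge0$. We show by induction on $t$ that
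$$
\mathbb P[D_t>a]\le e^{ts^2/8-s(a-1)}\qquad\text{for all real }a.\tag{6}
$$
For $a\le1$ the right side is at least $1$, so only $a>1$ needs an argument. At $t=0$ the left side is then zero.

For the step from $t$ to $t+1$, let $a>1$. We claim that
$$
\mathbb P[D_{t+1}>a\mid\mathcal F_t]\le\mu\,\mathbf 1[D_t>a-1+\mu]+(1-\mu)\,\mathbf 1[D_t>a+\mu].
$$
By Eq. 2, equality holds if the weights $\mu$ and $1-\mu$ are replaced by $f(M_t)$ and $1-f(M_t)$. If $D_t\le0$, both indicators vanish. If $D_t>0$, then $f(M_t)\le\mu$ by Eq. 3, and the first indicator is at least the second. The claim follows in both cases.

Taking expectations, and applying the induction hypothesis and then Eq. 5,
$$
\mathbb P[D_{t+1}>a]\le e^{ts^2/8-s(a-1)}\Big(\mu e^{s(1-\mu)}+(1-\mu)e^{-s\mu}\Big)\le e^{(t+1)s^2/8-s(a-1)}.
$$
This proves Eq. 6. Choosing $s=4(a-1)/t$ gives the upper tail.

For the lower tail, note that $-D_t$ is the surplus of the decisions $1-Z_i$ over $1-\mu$. When $-D_t>0$, Eq. 3 gives $1-f(M_t)\le1-\mu$, so the same induction applies. ∎

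**Proof of Theorem 5.1.** The event $M_t>U$ is the event $D_t>a$ with $a=t(U-\mu^*)$. Since $t\ge\tau_{\mathcal S}$, we have $a\ge4$ and so $a-1\ge3a/4$. By Lemma 5.2, this event has probability at most $\exp(-\frac98t(U-\mu^*)^2)$. The event $M_t<L$ is bounded in the same way, using the lower tail with $a=t(\mu^*-L)$. Adding the two bounds gives the theorem. ∎

**Proof of Corollary 5.3.** Lemma 5.2 gives $\mathbb P\big[|D_t|>1+\sqrt{t\log t}\,\big]\le2t^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Dividing by $t$ gives the claim. ∎
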